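# Lot Scheduling on One Machine with Setup Times and Storage Limits Is Undecidable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A continuous-time, infinite-horizon model is considered in which one machine makes several products, each with a constant demand rate, a sequence-independent setup time and its own storage limit. It is shown that no algorithm decides whether the demands can be met forever. Some feasible instances have no cyclic schedule. The existence of a cyclic schedule is undecidable even for a certain fixed number of products, and is NEXP-complete when a bound on the cycle length is given in binary. No algorithm, whatever its running time, approximates the least average inventory cost within any constant factor, even if it is handed a feasible cyclic schedule. The method is to make the machine simulate an arbitrary stationary mixed-integer dynamic program with bounded variables. The results require the storage limits to be enforced exactly, and they do not cover the model without such limits.

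## 1. *Introduction*

Eaves and Rothblum [1988, 1990] schedule a flexible manufacturing system by solving a linear program and deconvexifying its solution over time. Their procedure runs in polynomial time but leaves out setups and inventory costs, and in [1990] they suggest that restoring these features would make exponential effort necessary. Our purpose is to determine the effect of setup times. We find that when storage is limited no amount of effort suffices. This is so already for a system with one operator and no material flow between products, which we call the lot scheduling problem, LSP.

**Definition of LSP:**

A machine makes several products, one at a time, each at a bounded rate. Before each production run it spends a setup time which depends only on the product to be made. Each product is withdrawn at a constant rate. Its stock may neither become negative nor exceed its storage limit. The first task is to keep the system running forever, and the second is to minimize the average inventory cost. ⊗

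Without setup times, feasibility is settled by a sufficiently short rotation through the products. Without storage limits, and with free initial stocks, it is settled by a sufficiently long one. When both are present we prove the following, for rational data.

1. Feasibility is undecidable (Theorem 5.1).
2. Feasibility does not imply the existence of a cyclic schedule. The latter is undecidable even for feasible instances with a certain fixed number of products (Theorem 5.2).
3. The existence of a cyclic schedule of length at most a given binary number is NEXP-complete (Theorem 5.3).
4. No algorithm approximates the optimal average cost within a constant factor, even when a feasible cyclic schedule is supplied (Theorem 6.2).

LSP is the economic lot scheduling problem, reviewed by Elmaghraby [1978], with storage limits added. The lower bounds known to us for that problem are NP-hardness results, see Hsu [1983] and Gallego and Shaw [1997]. Several related perpetual problems are PSPACE-complete, see Orlin [1981], Ho and Ouaknine [2015] and, for pinwheel scheduling, Fotakis et al. [2026]. Those problems reduce to finitely many states, so cyclic solutions suffice. Mousa, Schewe and Wojtczak [2017] give a NEXP upper bound for finite-horizon control of constant-rate systems with switching costs.

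Undecidability is known for richer models, such as piecewise affine maps (Blondel et al. [2001]), priority queueing networks (Gamarnik and Katz [2009]) and constant-rate systems with obstacles (Krishna et al. [2017]). There a computation is written into the dynamics, the routing or the obstacles. The feasibility of LSP depends on just three numbers per product.

The mechanism behind our results is this. A product which is to be run from empty to full must start exactly when its stock runs out. If its demand rate is $d$, an extra $g$ units of stock postpone the start by $g/d$. When the machine has no time to waste, the preceding product must fill the delay, and so gains $g/d$ units. Thus one stock level is copied into another without being used up.

Some ingredients are borrowed. Blocking time with auxiliary jobs, and identifying jobs by geometrically decreasing lengths, are customary in NP-hardness proofs, see Garey and Johnson [1979]. The coding of tapes by real numbers follows Moore [1990], the use of Hooper's theorem follows Blondel et al. [2001], and the example below adapts a device of Kari [1996].

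**Double-or-Third Example:**

A number in $[1/6,1]$ is repeatedly either doubled or divided by three, and must stay in the interval. This can go on forever, since one may double when the number is at most $1/2$ and divide otherwise. It cannot go on periodically, since $2^a=3^b$ only for $a=b=0$. We shall obtain a machine which is forced to play this game. ⊗

In Section 2 we formulate LSP and a mixed-integer dynamic program MIDP. In Section 3 an instance of LSP is built from MIDP, and in Section 4 the two are shown to be equivalent. Section 5 treats feasibility and cyclic schedules, Section 6 treats inventory costs, and Section 7 contains remarks.

## 2. *Dynamic Programming Formulations*

**Data**

There are $n\ge2$ products. Product $i$ has a demand rate $0<d_i<1$, a setup time $s_i>0$, a storage limit $c_i>0$ and a holding cost $h_i\ge0$, all rational. Units are chosen so that every maximal production rate is 1. ⊗

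**Policy**

A *policy* consists of initial stocks $z_i(0)$, a division of $[0,\infty)$ into consecutive bounded intervals called *visits*, each assigned to a product, and production rates. A visit to $i$ begins with a *setup* of length $s_i$, in which nothing is made. The remainder, possibly empty, is its *run*, in which $i$ is made at a piecewise continuous rate between 0 and 1. The stock $z_i(t)$ is $z_i(0)-d_it$ plus the output of $i$ up to time $t$. ⊗

The *idle time* of a visit is the length of its run minus its output. A *gap* of $i$ is the interval between two consecutive runs of $i$; it includes the setup of the second. A policy is *cyclic* of length $L$ if its visits, rates and stocks repeat with period $L$. A *two-sided* policy is defined likewise on the whole real line.

**Definition of LSP:**

$$V_{LSP}\equiv\inf\ \limsup_{t\to\infty}\ t^{-1}\int_0^t\sum_i h_iz_i(\tau)\,d\tau$$
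$$\text{subject to: }\quad 0\le z_i(t)\le c_i\ \text{ for all } i \text{ and } t.$$

A policy satisfying the constraints is a *policy for LSP*, and LSP is *feasible* if there is one. ⊗

Feasibility is unchanged if the initial stocks are required to be full, since withholding production replaces $z_i(t)$ by $\max\{z_i(t),c_i-d_it\}$.

**Lemma 2.1.**

In a policy for LSP every product is visited infinitely often, and every gap of $i$ has length at most $c_i/d_i$. A visit to $i$ with idle time $v$ has output at most $(c_i+d_iv)/(1-d_i)$. A run with no idle time has length $c_i/(1-d_i)$ exactly when it takes the stock from $0$ to $c_i$.

**Proof.**

Outside its runs the stock of $i$ falls at rate $d_i$. A run with output $a$ and idle time $v$ raises it by $a-d_i(a+v)$. No change can exceed $c_i$. ⊗

We call a run of length $c_i/(1-d_i)$ with no idle time *full*.

**Definition of MIDP:**

The data are nonnegative integer $m\times q$ matrices $A$ and $B$, written in unary, a nonnegative rational vector $b$, and a set $J\subseteq\{1,\dots,q\}$. An *orbit* is a sequence $x(0),x(1),\dots$ in $[0,1]^q$ such that, for all $k$,
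$$Ax(k)+Bx(k+1)=b,\qquad x_j(k)\in\{0,1\}\ \text{ for } j\in J.$$
Let $\Gamma$ be the least positive integer which bounds the row sums of $A+B$ and the entries of $b$. ⊗

Consider finitely many polytopes in $[0,1]^\nu\times[0,1]^\nu$, given by inequalities with integer coefficients in unary and rational right-hand sides. A *step* is a pair $(w,w')$ in one of them. A *path* is an infinite sequence in which consecutive terms form steps.

**Lemma 2.2.**

From such polytopes one can compute in polynomial time an MIDP which has an orbit if and only if there is a path, and an orbit of period $k$ if and only if there is a path of period $k$.

**Proof.**

Take the coordinates of $w$ as variables. Add a binary variable $e_l$ for each polytope $l$, with $\sum_l e_l(k)=1$. Let $aw+a'w'\le\beta$ be an inequality of polytope $l$, and let $\Lambda$ be the sum of the absolute values of its coefficients. We may assume $\Lambda\ge1$ and $|\beta|\le\Lambda$, as otherwise the inequality holds everywhere or nowhere on the cube. With a new variable $y\in[0,1]$ impose
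$$aw(k)+a'w(k+1)+2\Lambda e_l(k)+4\Lambda y(k)=\beta+2\Lambda .$$
If $e_l(k)=0$ this can always be solved for $y(k)$. If $e_l(k)=1$ it can be solved exactly when the inequality holds.

Finally, give each variable $x_j$ a complement with $x_j(k)+\bar x_j(k)=1$, and remove negative coefficients by substituting $\bar x_j-1$ for $-x_j$. ⊗

Note that the numbers $\beta$, within the range $|\beta|\le\Lambda$, enter only the vector $b$.

## 3. *Auxiliary Products and a Reference Timetable*

Fix an MIDP. We construct an instance of LSP along with a periodic *reference timetable*. The timetable fills the time axis with visits, but it need not respect the stock constraints. Information will be carried by the deviations $g_i$, also written $g(i)$, of actual stocks from reference levels.

**Working Products and Instructions**

There are $r=2q+m+1$ *working products*: a pair $X_j,Y_j$ for each variable $j$, a product $R_e$ for each equation $e$, and a product $D$. Number them $1,\dots,r$ with $D$ last. They take part in five kinds of instructions. The constants $d$ and $\delta$ are fixed below.

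| Instruction | Participants, in order | Intended effect |
|---|---|---|
| LOWER$(i,\alpha)$ | $i$ | check $g_i\ge\alpha$ |
| UPPER$(i,\alpha)$ | $i$ | check $g_i\le\alpha$ |
| EXCHANGE$(i,i')$ | $i,i'$ | change $g_i$ and $g_{i'}$, keeping their sum |
| READ$(e,j)$ | $R_e,X_j,D$ | move the amount $g(X_j)/d$ from $g(D)$ to $g(R_e)$ |
| CHOOSE$(j)$ | $D,Y_j$ | check $g(Y_j)\in\{0,-d\delta\}$ |

Let TEST$(i,\alpha)$ stand for LOWER$(i,\alpha)$ followed by UPPER$(i,\alpha)$. One period executes the following list.

- *Phase 1.* For each $j$: TEST$(X_j,0)$, TEST$(Y_j,0)$, EXCHANGE$(X_j,Y_j)$, LOWER$(X_j,0)$, UPPER$(X_j,d\delta)$ and, if $j\in J$, CHOOSE$(j)$.
- *Phase 2.* For each $e$ in turn: READ$(e,j)$ repeated $B_{ej}$ times for each $j$, then TEST$(R_e,\delta b_e)$, EXCHANGE$(R_e,D)$, TEST$(R_e,0)$.
- *Phase 3.* For each $e$ and $j$: READ$(e,j)$ repeated $A_{ej}$ times.
- *Phase 4.* For each $j$: EXCHANGE$(X_j,Y_j)$.

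Let $I$ be the number of instructions, counting a TEST as two. Each instruction receives one *round* and is followed by a blank round. A *first pause* of $2I$ further blank rounds follows Phase 2, and a *second pause* of the same length follows Phase 3. A period thus has $6I$ rounds. Put
$$M=20(r+1),\quad N=6IM,\quad U=3(N-1),\quad H=MU,\quad P=NU .$$
A round will last $H$ and a period will last $P$. Further put
$$\eta=\frac1{4P},\qquad s_i=2^{-i}\eta\ \ (1\le i\le r),\qquad d=\frac{s_r}{10P},\qquad \delta=\frac{dH}{5\Gamma},\qquad \ell=s_r+dH .$$

Each $Y_j$ has demand rate $d\delta/\ell$, which is less than $d$. Every other product, including those defined next, has demand rate $d$. The working products have storage limits
$$c_i=\tfrac32 d_iH\quad(i\ne D),\qquad c_D=(m+2)dH .$$
Observe that $0\le\alpha\le d_iH/5$ in every LOWER and UPPER instruction.

**The Frame**

Each *frame product* $i$ has an integer length $\lambda_i$ and an integer period $T_i$. There are two *clocks*, both of length 1. Clock $C_1$ has period $U$ and occupies the tiles $[kU,kU+1]$. Clock $C_2$ has period $3N$ and occupies the tiles $[3Nk+1,3Nk+2]$. Together they repeat with period $P$.

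*Window* $k$ is the interval $[kU+1,(k+1)U]$. For $0\le k\le N-2$ it consists of a hole of length $3k$, a tile of $C_2$, and a hole of length $3(N-2-k)+1$. Window $N-1$ is a single hole of length $3N-4$. So a period has $2N-2$ nonempty holes, all of different lengths. For each of them introduce a *filler* with that length and with period $P$.

The $2N$ frame products now tile the line, and $\sum\lambda_i/T_i=1$. We call the order of the tiles the *frame order*. The next lemma is proved in Appendix A.

**Lemma 3.1.**

Lay an infinite sequence of frame products end to end as tiles of lengths $\lambda_i$. Suppose that every frame product $i$ occurs infinitely often, and that its consecutive tiles start at most $T_i$ apart. Then the sequence eventually follows the frame order or its reverse. ⊗

**The Reference Timetable**

Round $p$ begins when window $pM+1$ opens, and it contains $M$ windows. The first is its *joint window*, and window $pM+1+i$ is the *home window* of working product $i$. These $r+1$ windows lie within the first $H/20$ time units of the round, and each begins and ends with a filler.

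The *reference level* of working product $i$ at the beginning of round $p$ is $\zeta_i(p)=d_iH/4$, with three exceptions.

(L1) If round $p$ carries LOWER$(i,\alpha)$, then $\zeta_i(p)=d_is_i-\alpha$.

(L2) If round $p$ carries UPPER$(i,\alpha)$, then $\zeta_i(p+1)=c_i-\alpha-d_i(H-U+1)$.

(L3) If round $p$ carries READ$(e,j)$, let $i=X_j$ and $\sigma=s_{R_e}+dH+s_i$. If it carries CHOOSE$(j)$, let $i=Y_j$ and $\sigma=\ell+s_i$. In both cases
$$\zeta_i(p)=d_i\sigma,\qquad \zeta_i(p+1)=d_i\sigma+c_i/(1-d_i)-d_iH .$$

The blank rounds keep these rules from conflicting. The exceptional values of $\zeta_i(p)$ lie in $[-d_iH/5,\,d_i]$, and those of $\zeta_i(p+1)$ lie in $[d_iH/4,\,3d_iH/5]$.

Each working product has one reference visit per round, with a run of length
$$d_iH+\zeta_i(p+1)-\zeta_i(p)\ \in\ (0,\,2d_iH).$$
In (L3) this run is full. All other participants of a READ, CHOOSE or EXCHANGE have runs of length $d_iH$.

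The participants of a round's instruction are visited in its joint window, in the order of the table. Every other working product is visited in its home window. The working visits of a window are placed consecutively at its beginning, except that the visit for an UPPER is placed at its end. The filler there is shortened accordingly. In (L3) the reference run of $i$ then starts at time $\sigma$ of the round.

What remains of a tile of frame product $i$ is its reference visit. Its run has length $dT_i$, and we define $s_i$ to be the length of the rest of the visit. We put $c_i=d(1-d)T_i$, so that these runs are full. This completes the instance, apart from the holding costs, which matter only in Section 6. It has $n=2N+r\le P$ products.

**Lemma 3.2.**

a) The reference runs in a window and in the preceding visit to $C_1$ total less than $s_r$.

b) Every frame product has $s_i\ge(1-\eta)\lambda_i$.

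c) With $\theta\equiv\sum_i d_i$ we have $d<\theta\le Pd<1/2$. In each period the reference runs take time $\theta P$ and the setups take time $(1-\theta)P$.

**Proof.**

In (a) there are at most four frame runs and three working runs, each of length at most $dP=s_r/10$. The working setup times sum to $\eta-s_r$, so (a) gives $\lambda_i-s_i<\eta$ and hence (b). For (c), the runs of each product $i$ total $d_iP$ per period, because the levels $\zeta_i$ telescope. ⊗

## 4. *Simulating the Dynamic Program*

We first pass from orbits to policies. For a working product, $g_i(p)$ denotes the stock at the beginning of round $p$ minus $\zeta_i(p)$.

**Policy Construction.**

Let $x(0),x(1),\dots$ be an orbit. Start at the first round of a period, with $g(X_j)=g(Y_j)=0$ and $g(R_e)=\delta(Ax(0))_e$. In period $k=1,2,\dots$ change these deviations as follows, and in no other way.

- The exchange in Phase 1 sets $g(X_j)=d\delta x_j(k)=-g(Y_j)$.
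- READ$(e,j)$ adds $\delta x_j(k)$ to $g(R_e)$.
- The exchange in Phase 2 returns $g(R_e)$ to zero.
- The exchange in Phase 4 returns $g(X_j)$ and $g(Y_j)$ to zero.

Let $G$ be the supremum of $\sum_e g(R_e)$ over all rounds, and put $g(D)=G-\sum_e g(R_e)$ throughout.

Follow the reference timetable at full production rate, adding $g_i(p+1)-g_i(p)$ to the run of $i$ in round $p$. In CHOOSE$(j)$, visit $Y_j$ before $D$ if $x_j(k)=1$. Give each frame product the initial stock which runs out as its first run begins. ⊗

**Lemma 4.1.**

Policy construction yields a policy for LSP with no idle time and with $z_D\le 5dH/4+G$. If the orbit has period $k$, the policy is cyclic of length $kP$.

**Proof.**

We have $0\le g(R_e)\le\delta\Gamma=dH/5$. Hence $|g_i|\le d_iH/5$ for all $i\neq D$, and $0\le g(D)\le G\le mdH/5$. Only runs of reference length $d_iH$ are altered, by at most $d_iH/5$, and the alterations in a window cancel. So the visits fit, the frame visits do not move, and the frame stocks oscillate between $0$ and $c_i$. The orbit equations show that every check made by LOWER or UPPER is satisfied.

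It remains to bound each working stock at the two ends of its run. In case (L3) the run starts at time $\sigma+g_i/d_i$ of the round, because it is delayed by $\delta x_j(k)$ in a READ and advanced by $\ell x_j(k)$ in a CHOOSE. It therefore starts with stock $0$ and, being full, ends with stock $c_i$.

Consider the other runs. Under (L1) the run starts with stock $g_i-\alpha\ge0$. Otherwise $\zeta_i(p)\ge d_iH/4$, and the run starts with stock at least $d_iH(\frac14-\frac15-\frac1{20})=0$. Under (L2) the run ends with stock $c_i-\alpha+g_i\le c_i$. Otherwise $\zeta_i(p+1)\le d_iH/4$, and the run ends with stock at most $5d_iH/4+g_i(p+1)\le c_i$. This also gives the bound on $z_D$. The last assertion is clear. ⊗

For the converse, fix an arbitrary policy for LSP. The next three lemmas force it towards the timetable.

**Lemma 4.2.**

Eventually the frame products are visited in the frame order or its reverse.

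**Proof.**

Lay the frame visits end to end as tiles of lengths $\lambda_i$. Suppose that two consecutive tiles of $i$ start $S$ apart. The tiles after the first, up to and including the second, have total length $S$, and their setups all lie in one gap of $i$. Lemmas 2.1 and 3.2(b) give $(1-\eta)S\le T_i$. As $T_i\le P$, it follows that $S<T_i+1$, and so $S\le T_i$. Apply Lemma 3.1. ⊗

A *window of the policy* is an interval between consecutive visits to $C_1$. By Lemma 2.1 its length is at most
$$(1-d)U-s_{C_1}=U-1,$$
the length of a reference window. By Lemma 4.2 every late window corresponds to the reference window with the same frame products.

**Lemma 4.3.**

Eventually no working product is visited in a window more often than in the corresponding reference window, and every working product other than $D$ makes all its reference visits.

**Proof.**

We use induction on the number $i$ of the working product. From a late window remove the setups of the frame products and of the working products numbered below $i$. These are the same setups as in the reference window, so the remaining time is at most the time remaining there. Now $\sum_{j=i+1}^r s_j=s_i-s_r$, and the reference runs total less than $s_r$. So the remaining time is less than $2s_i$ if the reference window contains $i$, and less than $s_i$ if it does not. This proves the first assertion for $i$.

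If $i\ne D$ then missed a visit, it would be absent from at least $2M-r-1$ consecutive windows. Each of these, with its preceding visit to $C_1$, lasts at least $(1-\eta)U$. The gap would be at least $(1-\eta)(2-\frac1{20})H>\frac32H=c_i/d_i$, contrary to Lemma 2.1. ⊗

From a time after which these lemmas apply, divide the policy into *blocks*, each consisting of $N$ windows and their preceding visits to $C_1$.

**Lemma 4.4.**

The total idle time is finite, and $D$ misses only finitely many visits. For each frame product $i$, the amounts by which its gaps fall short of $(1-d)T_i$ have a finite sum.

**Proof.**

Let the first $K$ blocks have duration $t$, total output $Q$, idle time $W$, and $S$ missed visits to $D$. Below, $O(1)$ denotes a quantity bounded independently of $K$. Lemma 3.2(c) and the boundedness of the stocks give
$$t=K(1-\theta)P-Ss_r+Q+W,\qquad Q=\theta t+O(1).$$
Hence
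$$t=KP+\frac{W-Ss_r}{1-\theta}+O(1),\qquad Q=\theta KP+\frac{\theta(W-Ss_r)}{1-\theta}+O(1).\tag{4.1}$$

We next bound $Q$ from above. A window with no missed visit has the reference setups and at most the reference length, so its output is at most the reference output. By Lemma 2.1, a visit to $C_1$ with idle time $v$ exceeds its reference output by at most $dv/(1-d)$.

Consider a window in which $D$ is missed, and let $v$ be its idle time. The output $dH$ of $D$ is lost. All the other reference runs in this window are full, except possibly one run of some $R_e$, of length $dH$. By Lemma 2.1 the output exceeds the reference output by at most
$$-dH+\Big(\frac{3dH}{2(1-d)}-dH\Big)+\frac{dv}{1-d}\ \le\ -\frac{dH}3+\frac{dv}{1-d}.$$

Summing, $Q\le\theta KP-SdH/3+dW/(1-d)$. With (4.1) we obtain
$$\Big(\frac{\theta}{1-\theta}-\frac d{1-d}\Big)W+\Big(\frac{dH}3-\frac{\theta s_r}{1-\theta}\Big)S\le O(1).$$
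The first coefficient is positive as $\theta>d$. The second is positive as $\theta s_r/(1-\theta)\le2Pds_r<d$. So $W$ and $S$ are bounded, and $t=KP+O(1)$.

The runs of frame product $i$ therefore take time $dKP+O(1)$, and its gaps take time $(1-d)KP+O(1)$. There are $KP/T_i+O(1)$ gaps, each of length at most $(1-d)T_i$. The last assertion follows. ⊗

Call a two-sided policy for LSP *tight* if:

- it has no idle time;
- its frame visits follow the frame order or its reverse;
- each window has exactly the working visits of its reference window, in some order and with some run lengths; and
- every gap of every frame product $i$ has length $(1-d)T_i$.

Each such gap takes the stock from $c_i$ to $0$. Hence all frame runs of a tight policy are full, and the visits to frame product $i$ are exactly $T_i$ apart. A tight policy is *forward* if it follows the frame order.

**Lemma 4.5.**

a) Take infinitely many blocks of a policy for LSP, and translate the policy so that each in turn begins at time 0. A subsequence of the translates converges to a tight policy, the stocks converging uniformly on bounded intervals.

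b) A cyclic policy for LSP, extended periodically, is tight.

c) If a tight policy with stocks $z_i(t)$ is not forward, there is a forward tight policy with stocks $c_i-z_i(s_i-t)$.

**Proof.**

A late block has finitely many possible orders of visits, and its visit lengths and initial stocks are bounded. A diagonal argument makes these data converge for the blocks at every fixed distance from the chosen one. By Lemma 4.4, idle times and shortfalls of frame gaps tend to zero. This gives (a). In a cyclic policy the finite totals of Lemma 4.4 must be zero, which gives (b).

For (c), replace each visit $[a,a']$ by a visit $[-a',-a]$ to the same product $i$. Its run $[a+s_i,a']$ becomes $[s_i-a',-a]$, which is its image under $t\mapsto s_i-t$. So $c_i-z_i(s_i-t)$ has the correct slopes and lies in $[0,c_i]$. Gap lengths and window contents are preserved, and the order is reversed. ⊗

Translate a forward tight policy so that its windows coincide with the corresponding reference windows. Its deviations $g_i(p)$ are then defined.

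**Lemma 4.6.**

In a forward tight policy, let $d\delta x_j(k)$ be the value of $g(X_j)$ at the end of Phase 1 of period $k$. Then the vectors $x(k)$ satisfy the constraints of MIDP for all integers $k$. Further, $g(D)+\sum_e g(R_e)$ is constant. In period $k$, $g(R_e)$ equals $0$ in the first pause and $\delta(Ax(k))_e$ in the second.

**Proof.**

The difference $g_i(p+1)-g_i(p)$ is the actual run length minus the reference run length. Windows and frame visits have their reference lengths, and there is no idle time. So these differences sum to zero over the working products of each window. In particular, a product which is the only working product in its window keeps its deviation.

*The checks.* Under LOWER$(i,\alpha)$, none of $i$ is made before time $s_i$ of the round, whatever the order of visits. The stock then is $g_i-\alpha$, so $g_i\ge\alpha$. Under UPPER$(i,\alpha)$, none of $i$ is made after time $U-1$ of the round. The stock then is $c_i-\alpha+g_i$, so $g_i\le\alpha$.

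*The variables.* No run is longer than a full run, so in case (L3) the deviation of $X_j$ or $Y_j$ cannot increase. All other rounds preserve $g(X_j)+g(Y_j)$. The tests of Phase 1 make this sum zero once in every period, so it never decreases either. Consequently, between the two exchanges of period $k$,
$$g(X_j)=d\delta x_j(k)=-g(Y_j),$$
and the checks give $0\le x_j(k)\le1$. Moreover, every run in case (L3) is full. It starts with stock zero, that is, at time $\sigma+g_i/d_i$ of its round.

*CHOOSE$(j)$.* The visit to $Y_j$ thus begins at time $\ell(1-x_j(k))$. This is less than any frame setup time, so only $D$ can precede it in the window. The run of $Y_j$ has its reference length, hence so does the run of $D$, and the visit to $D$ lasts $\ell$. Therefore $\ell(1-x_j(k))\in\{0,\ell\}$, and $x_j(k)$ is binary.

*READ$(e,j)$.* The visit to $X_j$ begins at time
$$s_{R_e}+dH+\delta x_j(k)\ \in\ [s_{R_e},\,s_{R_e}+s_r).$$
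Something precedes it in the window, and no frame product can. The visits to $R_e$ and $D$ together last at least $s_{R_e}+s_r$, which is too long. By Lemma 3.2(a) the visit to $D$ alone lasts less than $2s_r\le s_{R_e}$, which is too short. So $R_e$ alone precedes $X_j$, and its run has length $dH+\delta x_j(k)$. Thus $\delta x_j(k)$ is moved from $g(D)$ to $g(R_e)$.

*The equations.* Phase 2 of period $k$ leaves $g(R_e)=0$, and Phase 3 raises it to $\delta(Ax(k))_e$. The reads in Phase 2 of the next period add $\delta(Bx(k+1))_e$, and the ensuing test shows that the total is $\delta b_e$. Finally, every round preserves $g(D)+\sum_e g(R_e)$. ⊗

The lemmas combine into our main theorem.

**Theorem 4.7.**

From the data of MIDP one can compute in polynomial time an instance of LSP and an integer $P$ such that:

a) LSP is feasible if and only if MIDP has an orbit;

b) LSP has a cyclic policy of length $L$ if and only if $L/P$ is an integer and MIDP has an orbit of period $L/P$; and

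c) the number of products depends only on $A$, $B$ and $J$.

**Proof.**

The construction of Section 3 has polynomially many products and numbers of polynomial length, and it satisfies (c). Lemma 4.1 gives the "if" parts. If LSP is feasible, Lemma 4.5 supplies a forward tight policy and Lemma 4.6 an orbit.

If there is a cyclic policy of length $L$, Lemma 4.5(b) and (c) supply a forward tight policy of period $L$. Its visits to a filler are exactly $P$ apart, so $L/P$ is an integer. The orbit of Lemma 4.6 then has period $L/P$. ⊗

The constructed policies never idle or slow down. Theorem 4.7 therefore holds also under the customary rule that production proceeds at full rate, with or without idling.

**Double-or-Third Example for LSP:**

Apply Lemma 2.2 and Theorem 4.7 to the segments $w'=2w$ and $3w'=w$ in $[1/6,1]^2$. The resulting machine can meet its demands forever, but has no cyclic policy which does so. ⊗

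## 5. *Feasibility and Cyclic Policies*

A configuration of a Turing machine consists of a state, a head position and arbitrary contents of a two-way infinite tape. The machine is *immortal* if it runs forever from some configuration. Hooper [1966] proved that it is undecidable whether a given deterministic Turing machine is immortal. Lemma B.1 of Appendix B represents the moves of a Turing machine by polytopes.

**Theorem 5.1.**

It is undecidable whether a given instance of LSP is feasible.

**Proof.**

The polytopes of Lemma B.1 have a path exactly when the Turing machine is immortal. Apply Lemma 2.2 and Theorem 4.7(a). ⊗

**Theorem 5.2.**

There is an integer $n_0$ such that it is undecidable whether a given feasible instance of LSP with $n_0$ products has a cyclic policy for LSP.

**Proof.**

Fix a universal Turing machine which has a move in every configuration outside its halting state, and take an input. To the polytopes of Lemma B.1 add a coordinate in $[1/6,1]$ which is doubled or divided by three at every move. Add one *reset* polytope, which leads from any point with the halting state to the code of the initial configuration, with the new coordinate equal to 1.

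A path always exists, and a periodic one exists if the Turing machine halts on the input. Conversely, by the Double-or-Third Example, a periodic path must contain resets. Between two consecutive resets it traces a halting computation on the input.

The input enters only right-hand sides of the reset polytope, which have absolute value at most 1. So it affects only $b$. Apply Theorem 4.7. ⊗

**Theorem 5.3.**

Given an instance of LSP and an integer $L$ in binary, it is NEXP-complete to decide whether there is a cyclic policy for LSP of length at most $L$.

**Proof.**

Such a cycle has at most $L/\min_i s_i$ visits, and we may guess their order. The rate within each run may be taken constant, so the stock constraints need only be imposed at the two ends of each run. They form a linear system of exponential size in the run lengths, outputs and initial stocks. This proves membership.

It is NEXP-complete to decide whether a nondeterministic Turing machine reaches its accepting state on a given input within $t$ moves, with $t$ in binary. Use the preceding construction, with resets from the accepting state. There is a path of period at most $t+1$ exactly when the answer is yes. Take $L=(t+1)P$ in Theorem 4.7(b). ⊗

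By the time hierarchy theorem, there is a $\gamma>0$ such that every algorithm for this last problem takes more than $2^{(\text{input length})^\gamma}$ steps on infinitely many inputs. No unproved hypothesis is needed. Also, no computable function of the data bounds the number of visits in a shortest cycle, since the linear systems above would then contradict Theorem 5.2.

## 6. *The Inventory Costs*

One might hope that the difficulty disappears once a feasible policy is known and only a rough optimum is wanted. We show that it does not. In this section $h_D=1$ and all other holding costs are zero.

**Lemma 6.1.**

Given polytopes as in Lemma 2.2 and a positive integer $\kappa$, one can compute an instance of LSP, a cyclic policy for it, and a number $V_0>0$ such that:

a) if the polytopes have a path, then $V_{LSP}\le V_0$;

b) if they have no path, then $V_{LSP}\ge\kappa V_0$; and

c) if they have no periodic path, then every cyclic policy for LSP costs at least $\kappa V_0$.

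**Proof.**

Add a coordinate $\mu$, with $\mu=\mu'=0$ in all the given polytopes. Add one more polytope, the single point at which all coordinates equal 1. Then $\mu$ is constant along every path. The paths with $\mu=0$ are the original ones. The constant path with $\mu=1$ will supply the cyclic policy, by Lemma 4.1.

Form the MIDP of Lemma 2.2, and let it have $m_0$ equations. Append
$$F=5\Gamma\,[\,3\kappa(m_0+2)+2\,]$$
copies of the redundant equation $\mu(k)+\bar\mu(k+1)=1$. This does not change $\Gamma$. Construct the instance of Section 3 and put $V_0=(m_0+2)dH$, so that $\delta F-2dH=3\kappa V_0$.

Apply policy construction to an orbit with $\mu=0$. For an appended equation, $g(R_e)$ is nonzero only during its own turn in Phase 2. Hence $G\le(m_0+1)dH/5$, and Lemma 4.1 gives $z_D\le V_0$. This proves (a).

Now consider a forward tight policy whose orbit has $\mu=1$. By Lemma 4.6, the value of $g(D)$ in any first pause exceeds its value in any second pause by at least $\delta F$. During a pause, $z_D$ is within $dH$ of $dH/4+g(D)$. Since $0\le z_D\le c_D$, it follows that
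$$z_D\ge3\kappa V_0\ \text{ in all first pauses},\qquad c_D-z_D\ge3\kappa V_0\ \text{ in all second pauses}.$$
Each pause takes a third of the period. So $z_D$ averages at least $\kappa V_0$ over every interval of length $P$. By the second inequality, the same holds for the reversed policy which corresponds to this one under Lemma 4.5(c).

Under the hypothesis of (c), this bound applies to every cyclic policy for LSP. Under the hypothesis of (b), it applies to every tight policy. If some policy for LSP then cost less than $\kappa V_0$, infinitely many of its blocks would have average cost at most $\kappa V_0-\epsilon$, for some $\epsilon>0$. Lemma 4.5(a) would give a tight policy violating the bound. ⊗

**Theorem 6.2.**

For no constant $C\ge1$ is there an algorithm which, given an instance of LSP and a cyclic policy for it, returns a number between $V_{LSP}/C$ and $CV_{LSP}$.

**Proof.**

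Apply Lemma 6.1 with $\kappa>C^2$ to the polytopes of Lemma B.1. The returned number is at most $CV_0$ exactly when the Turing machine is immortal. ⊗

**Corollary 6.3.**

For every $\kappa$ there is an instance of LSP which has cyclic policies, all of which cost at least $\kappa V_{LSP}$.

**Proof.**

Apply Lemma 6.1 to the Double-or-Third Example. ⊗

## 7. *Remarks and Extensions*

The model FMOS of Eaves and Rothblum [1990] has no storage limits, but it can express them once an initial stock is allowed. Take full and empty containers of each product as goods, starting with $c_i$ full ones. One operator fills containers, subject to the setup times. A permanently assigned seller of product $i$ empties them at rate at most $d_i$, for unit revenue. At interest rate $\rho$, and with $\sum_i d_i\le1$, the convexified linear program promises the discounted revenue $\rho^{-1}\sum_i d_i$. Some policy earns this amount exactly when LSP is feasible from full stocks. Hence, for FMOS with setup times and an initial stock, it is undecidable whether the value of the linear program is attained.

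Exact enforcement of the storage limits is essential. If LSP is feasible, then for every $\epsilon>0$ there is a cyclic policy for the limits $(1+\epsilon)c_i$. To see this, stretch the times and stocks of a policy by the factor $1+\epsilon/2$, and add $\epsilon c_i/4$ to each stock. Every visit to $i$ now has spare time $\epsilon s_i/2$. Let $\gamma=(\epsilon/4)\min_i\min\{c_i,s_i\}$. By compactness, there are two visits whose starting stocks differ by less than $\gamma$ in each coordinate, and between which at least $\gamma$ of each product is made. Raising or lowering each product's output by less than $\gamma$ closes the cycle.

Our instances have many products, widely differing setup times and no spare machine time. We do not know the least number of products for which undecidability occurs. The proofs also leave open whether comparing the optimal cost with a given rational number is decidable for the economic lot scheduling problem without storage limits.

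## Appendix A

**Proof of Lemma 3.1.**

Let $e_i(t)$ count the pairs of consecutive tiles of $i$ in $[0,t]$ which start less than $T_i$ apart. All spacings are integers, so $[0,t]$ contains at least $(t+e_i(t))/T_i-O(1)$ tiles of $i$. Multiply by $\lambda_i$ and sum. Since $\sum\lambda_i/T_i=1$, every $e_i(t)$ is bounded. Thus each product eventually repeats with spacing exactly $T_i$, and the tail of the sequence extends to a tiling of the line with period $P$.

Translate this tiling so that the tiles of $C_1$ start at the multiples of $U$. Let those of $C_2$ start at the points $\varphi+3Nk$. As $\gcd(U,3N)=3$, a further translation by a multiple of $U$ makes $\varphi\in\{-1,0,1\}$. The value $0$ would make the clocks overlap. The reflection $t\mapsto1-t$ interchanges the other two values, so assume $\varphi=1$.

The clocks now leave the holes described in Section 3. In a period there are $2N-2$ nonempty holes, and $2N-2$ fillers, each of which occurs once. So each hole contains exactly one filler. As the lengths are distinct, it is the filler which the frame order prescribes. ⊗

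## Appendix B

We record the standard coding of Turing machines used in Sections 5 and 6.

**Lemma B.1.**

From a Turing machine, deterministic or not, one can compute in polynomial time polytopes in $[0,1]^3\times[0,1]^3$ with the following properties. Every configuration has a code in $[0,1]^3$, and every move gives a step between codes. Every point occurring in a step decodes to a configuration, and every step decodes to a move. Decoding a code returns its configuration. Here configurations are taken relative to the head.

**Proof.**

Let the symbols be $0,\dots,\tau-1$, with $0$ the blank. The maps $f_a(u)=(2a+u)/(2\tau)$ send $[0,1]$ onto disjoint closed subintervals. Code an infinite word $a_0a_1\cdots$ by $\sum_k 2a_k(2\tau)^{-k-1}$. Decode $u\in[0,1]$ recursively: if $u=f_a(u')$ with $u'\in[0,1]$, its word is $a$ followed by the word of $u'$, and otherwise its word is blank.

The first coordinate takes a distinct rational value for each state. The second, $u$, codes the tape to the left of the head, read leftwards. The third, $v$, codes the rest of the tape. A transition which reads $a$ and writes $a'$ fixes the old and new first coordinates. If it moves right, impose
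$$v=f_a(v'),\qquad u'=f_{a'}(u).$$
If it moves left, put $y=2\tau v-2a$ and use one polytope for each symbol $e$:
$$0\le y\le1,\qquad u=f_e(u'),\qquad v'=f_e(f_{a'}(y)).$$
After clearing denominators, the coefficients are integers of absolute value at most $4\tau^2$. The assertions follow because $f_a$ prefixes the symbol $a$, under both coding and decoding. ⊗
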